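# Light-tailed non-Gaussian noise allows a gene network to be learned from logarithmically many individuals under dense pairwise epistasis

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Genetic markers confound the relations between expression traits and must be adjusted for when a directed acyclic graph (DAG) of genes is estimated. The usual guarantees assume sparse linear marker effects, which can be estimated and subtracted. Real effects may be spread over the whole genome and may interact, and then they cannot be estimated from a study of ordinary size.

**Results:** We show that the DAG can be learned without estimating them. Each of $p$ genes may depend on all $q$ markers through arbitrary main effects and arbitrary pairwise interactions. We assume that the markers form independent blocks without rare genotypes. We also assume a linear network with bounded variances, a bounded number of parents per gene, and edge weights bounded away from zero and infinity. If the noise terms are uniformly non-Gaussian and have tails of order at most $\exp(-c|t|^{\gamma})$ for some $\gamma>1$, then $O(\log pq)$ individuals suffice to recover every edge and its direction. This order is optimal. Neither noise condition can be dropped: Gaussian noise requires $\Omega(q)$ individuals, and Laplace noise requires $\Omega(\sqrt q)$. The proof uses a substitute for cumulants, built from the complex zeros of the moment generating function. The constant in the upper bound comes from a compactness argument and is not explicit.

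**Supplementary information:** All proofs follow the references.

## 1 Introduction

Two genes that respond to the same genetic variants are correlated whether or not one regulates the other. Covariate-adjusted graphical models deal with this by regressing expression on markers and studying the residuals (Cai *et al.*, 2013; Chen *et al.*, 2016; Yin and Li, 2011). Gao and Cui (2015) carried the idea over to directed graphs, applying the PC-algorithm (Kalisch and Bühlmann, 2007) to lasso residuals. Their consistency theorem keeps the number $q$ of markers fixed. Their data, however, have thousands of markers and fewer than 200 individuals per group, and they note that the noise may not be normal.

The theory that lets $q$ grow relies on sparse linear effects. Expression traits can be highly polygenic (Boyle *et al.*, 2017), and loci can interact (Mackay, 2014). With pairwise interactions there are of order $q^2$ coefficients per gene. We ask how many individuals are needed to learn the network when these coefficients are arbitrary.

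Existing results suggest that the answer is a power of $q$. In a dense Gaussian linear regression, even detecting the signal takes of order $\sqrt q$ observations (Ingster *et al.*, 2010; Verzelen and Gassiat, 2018). One regression may be dense if a companion regression is sparse (Bradic *et al.*, 2022). Non-Gaussian noise reduces the influence of first-stage errors (Jin *et al.*, 2025; Mackey *et al.*, 2018), but the resulting bounds vanish only when those errors do. Non-Gaussian noise also identifies edge directions (Shimizu *et al.*, 2006; Wang and Drton, 2020), even in the presence of Gaussian confounders (Chen and Chan, 2013; Reizinger *et al.*, 2025). Markers can instead serve as instruments, provided that enough of them are valid (Chen *et al.*, 2024).

Epistasis is an obstacle to the non-Gaussian methods. A sum of many small additive effects is nearly Gaussian, so higher cumulants ignore it. A sum of many small interactions need not be. Two products of polygenic scores, for example, can add up to a Laplace variable, and a bounded noise law can agree with the Laplace law in any prescribed number of moments. No fixed list of cumulants therefore separates noise from genetic confounding.

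We find a quantity that does separate them. After conditioning on a bounded number of markers, the remaining genetic effect behaves like a quadratic polynomial in Gaussian variables. The moment generating function of such a polynomial continues analytically to the upper half-plane and has no zeros there. For light-tailed non-Gaussian noise it always has zeros there. These zeros survive the confounding, and they determine the network. Under the conditions of Section 2.2, this gives exact recovery from $O(\log pq)$ individuals.

Several ingredients are borrowed. The Gaussian approximation is the invariance principle of Rotar (1979) and Mossel *et al.* (2010). Conditioning on influential coordinates follows the regularity lemma of Diakonikolas *et al.* (2010). Chen *et al.* (2020) used zeros of moment generating functions to test sparsity, and Gassiat *et al.* (2022) used the analyticity that comes with light tails for deconvolution. To our knowledge, the functional defined below, its stability under quadratic confounding, and the resulting sample size bound are new.

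Section 2 describes the model and the estimator. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 a discussion.

## 2 Model and estimation

### 2.1 Background

Let $G$ be a DAG on $\{1,\dots,p\}$ with weight matrix $A$, so that $A_{ja}\ne0$ exactly when $a\to j$. The matrix of total effects is $T=(I-A)^{-1}$. It has $T_{jj}=1$, and $T_{ja}=0$ unless $a=j$ or $a$ is an ancestor of $j$. A set $R$ of genes is *ancestral* if it contains the parents of all its members. A *sink* of $R$ is a member with no child in $R$.

The marker vector $x\in\{-1,0,1\}^q$ is divided into blocks $\xi_1,\xi_2,\dots$. A function of $x$ is of *second order* if it is a sum of functions that each involve at most two blocks. This covers additive effects, dominance and all two-locus interactions (Cockerham, 1954).

Fix an even integer $k\ge4$. We use two classes of real random variables:

- $\mathcal S_\sigma$ consists of all $Z$ with $Ee^{sZ}\le\exp\{\sigma(s^2+s^{k-2})\}$ for every real $s$.
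- $\mathcal Q_\sigma$ consists of all polynomials $H$ of degree at most two in finitely many independent standard normal variables, with $EH^2\le\sigma$.

For $k=4$ the first class is the sub-Gaussian class. By Young's inequality, every centered variable with tails of order at most $\exp(-c|t|^\gamma)$, $\gamma>1$, lies in $\mathcal S_\sigma$ for some $k$ and $\sigma$.

For $Z\in\mathcal S_\sigma$, the function $\Lambda_Z(s)=Ee^{sZ}$ is entire. Counting its zeros with multiplicity, define

$$\Psi(Z)=\sum_{\omega:\ \Lambda_Z(\omega)=0}\left(\operatorname{Im}\frac1\omega\right)^{k}.$$

For comparison, the $k$th cumulant of $Z$ is $-(k-1)!\sum_\omega\omega^{-k}$. Thus $\Psi$ is a version of this cumulant that keeps only the imaginary part of each reciprocal zero.

### 2.2 Covariate-adjusted model with epistasis

Let $p,q\ge2$. We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where

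$$y=f(x)+\epsilon,\qquad \epsilon=T\eta+\zeta. \tag{1}$$

Here $x,\eta_1,\dots,\eta_p,\zeta$ are independent. The vector $\zeta$ is centered Gaussian with an arbitrary, possibly zero, covariance matrix. It represents hidden confounding or measurement error. The model of Gao and Cui (2015) has linear $f$, Gaussian $\eta$ and $\zeta=0$. The structural model $y=Ay+g(x)+\eta$ is the case $f=Tg$.

Fix an integer $M\ge3$. Our conditions are as follows.

**(C1)** The blocks are independent, and each block takes each of its possible values with probability at least $1/M$.

**(C2)** For every $j$, $Ey_j^2\le M$ and $f_j=h_j+r_j$. Here $h_j$ is of second order, and $r_j$ is any function with $Er_j^2\le\delta_0$. The constant $\delta_0\in(0,1]$ is supplied by Theorem 1.

**(C3)** Every $\eta_j$ lies in $\mathcal S_M$ and is at 1-Wasserstein distance at least $1/M$ from $N(0,\operatorname{Var}\eta_j)$.

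**(C4)** Every gene has at most $M$ parents, and the non-zero entries of $A$ have absolute values in $[1/M,M]$.

Blocks may contain any number of markers, including markers in perfect linkage disequilibrium. The blocks, the marker distribution and the noise distributions are all unknown. There is no sparsity condition on $f$, no faithfulness condition, and no bound on the number of children of a gene.

### 2.3 A two-stage estimation procedure

For an integer $J$, put $\Phi(V)=(e^{\mathrm i V\ell/J})_{\ell=1}^{J}$ and $\varphi_V=E\Phi(V)$. Vectors in $\mathbb C^J$ are multiplied coordinatewise and have norm $\|u\|^2=J^{-1}\sum_\ell|u_\ell|^2$. Then $\|\Phi(V)\|=1$ and $\|\Phi(V)-\Phi(V')\|\le|V-V'|$.

The procedure uses constants $J,K,\gamma_0,\rho,\kappa$ and a finite lookup table $F:\mathbb C^J\to\mathbb R$. All are chosen in the proofs and depend only on $M$ and $k$.

**Stage 1** estimates $\psi(v)=\Psi(v^T\epsilon)$ for a given vector $v$. Put $V_i=v^Ty_i$. For a set $S$ of markers, let $\hat\mu_S(x)$ be the average of $\Phi(V_i)$ over the individuals with $x_{i,S}=x_S$, and let

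$$\hat{\mathcal E}(S)=\frac1n\sum_{i=1}^n\|\hat\mu_S(x_i)\|^2 .$$

Start from $S=\emptyset$. While some set $U$ of at most $K$ markers has $\hat{\mathcal E}(S\cup U)\ge\hat{\mathcal E}(S)+\gamma_0$, replace $S$ by $S\cup U$. Then return

$$\hat\psi(v)=\operatorname*{median}_{1\le i\le n}F(\hat\mu_S(x_i)).$$

**Stage 2** builds the graph. Let $\mathcal W_j$ be the set of vectors with $w_j=1$ and at most $M$ other non-zero entries, these lying in $\rho\mathbb Z\cap[-M,M]$. With $e_a$ the $a$th unit vector, define

$$\hat D(w,a)=\hat\psi(w+e_a)+\hat\psi(w-e_a)-2\hat\psi(w)-2\hat\psi(e_a).$$

Start from $R=\{1,\dots,p\}$. Find $j\in R$ and $w\in\mathcal W_j$ supported in $R$ such that

$$\hat D(w,a)\le2\kappa/3\quad\text{for all }a\in R\setminus\{j\}.$$

Declare $\{a\ne j:|w_a|>1/(2M)\}$ to be the parents of $j$, remove $j$ from $R$, and repeat. Call the resulting graph $\hat G$. If at some step no such pair exists, the procedure fails.

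## 3 Theoretical results

The analysis rests on four lemmas.

**Lemma 1.** *The functional $\Psi$ is bounded on $\mathcal S_\sigma$. For independent $Z,Z'$ in this class and real $a$,*

$$\Psi(Z+Z')=\Psi(Z)+\Psi(Z'),\qquad\Psi(aZ)=a^k\Psi(Z).$$

*It vanishes exactly on Gaussian variables, including constants. Under (C3), $\Psi(\eta_j)\ge c_0$ for some $c_0=c_0(M,k)>0$.*

**Lemma 2.** *For all $\sigma,\theta>0$ there are an integer $J$, a number $\delta>0$ and a nearest-neighbour rule $F$ on finitely many labelled points of $\mathbb C^J$ such that, for all $Z\in\mathcal S_\sigma$, $H\in\mathcal Q_\sigma$ and $u\in\mathbb C^J$,*

$$\|u-\varphi_Z\varphi_H\|\le\delta\quad\Longrightarrow\quad|F(u)-\Psi(Z)|\le\theta .$$

**Lemma 3.** *Assume (C1). Let $h$ be of second order with $Eh^2\le\sigma$, and let $\tau>0$. There is a set $U$ of at most $2M\sigma/\tau$ markers with the following property. For every $S\supseteq U$ and every value of $x_S$, there is a Gaussian polynomial $H(x_S)$ of degree at most two, with second moment $E[h^2\mid x_S]$, such that*

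$$E\,\big\|E[\Phi(h)\mid x_S]-\varphi_{H(x_S)}\big\|\le6M^3\sigma\sqrt\tau .$$

**Lemma 4.** *Assume (C1), and let $\sigma,\theta>0$. There are $C,\delta_1>0$ and a tuning of Stage 1, depending only on $(\sigma,\theta,M,k)$, with the following property. Suppose that $V=Z+h(x)+r(x)$, where $Z\in\mathcal S_\sigma$ is independent of $x$, $h$ is of second order, $Eh^2\le\sigma$ and $Er^2\le\delta_1$. If $\alpha\in(0,1)$ and $n\ge C\log(q/\alpha)$, then Stage 1 estimates $\Psi(Z)$ to within $\theta$ with probability at least $1-\alpha$.*

Lemma 1 says that $\Psi$ has the algebraic properties of a cumulant and detects every non-Gaussian law in the class. Lemma 2 says that $\Psi(Z)$ can be read stably from the law of $Z+H$ when $H$ is an unknown independent Gaussian quadratic. Lemma 3 reduces a second-order genetic effect to such a quadratic. The set $U$ in that lemma may be impossible to find from data. Lemma 4 avoids this difficulty, because it suffices to find a set beyond which further conditioning barely changes the law of $V$.

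**Theorem 1.** *For every $M$ and $k$ there are $\delta_0>0$ and $C<\infty$ such that, under (C1)–(C4),*

$$P(\hat G=G)\ge1-pq\,e^{-n/C}\qquad\text{for all }n,p,q.$$

*Thus $n\ge C\log(pq/\alpha)$ individuals suffice for error probability $\alpha$. For fixed $M$ and $k$, the procedure takes a number of arithmetic operations polynomial in $n$, $p$ and $q$.*

The remainder $r_j$ in (C2) allows interactions of any order as long as their variance is small. Higher-order interactions of large variance are also allowed if they have no low-rank component. To state this, let $\chi_l$ be a vector of functions of $\xi_l$ that, together with the constant 1, form an orthonormal basis for the functions of $\xi_l$. Let $\chi$ be the concatenation of the $\chi_l$. A *term of order $\ell$* is $\langle W,\chi^{\otimes\ell}\rangle$, where $W$ is a symmetric tensor that vanishes whenever two indices belong to the same block. Call the term *$\delta$-diffuse* if, for every $1\le i<\ell$, the matrix obtained from $W$ by using $i$ indices for rows and $\ell-i$ for columns has operator norm at most $\delta$.

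**Theorem 2.** *Theorem 1 remains true, with different constants and tuning, if (C2) allows $f_j=h_j+h_j^++r_j$, where $h_j^+$ is a sum of one $\delta_0$-diffuse term of each order $3,\dots,M$.*

## 4 Lower bounds

The next result shows that the order $\log pq$ cannot be improved. It also shows that the two noise conditions and the restriction on $f$ cannot be dropped. A *sign* is a variable uniform on $\{-1,1\}$.

**Theorem 3.** *Let $M=50$ and $k=4$, and let the markers be independent signs. In each case below, every estimator of $G$ errs with probability at least $2/5$ on some model of the stated kind.*

*(a) Conditions (C1)–(C4) hold with $r_j=0$, and either $n\le\log_2(q/100)$ or $n\le\log(p-1)-2$.*

*(b) The $\eta_j$ are standard normal, (C1), (C2) and (C4) hold with $r_j=0$, and $n\le q/80$.*

*(c) The $\eta_j$ are standard Laplace, (C1), (C2) and (C4) hold with $r_j=0$, and $n\le\sqrt q/160$.*

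*(d) Conditions (C1), (C3) and (C4) hold, $f$ is unrestricted apart from $Ey_j^2\le M$, and $n\le2^{q/2}/4$.*

In (b)–(d) one cannot even decide whether two given genes are adjacent, so the Markov equivalence class cannot be learned either.

For an illustration, give the noise a density proportional to $\exp(-|t|^\gamma)$ with $\gamma\ge1$. If $\gamma>1$ and $\gamma\ne2$, logarithmically many individuals suffice, with a constant that depends on $\gamma$. At $\gamma=1$ and at $\gamma=2$, a power of $q$ is necessary.

## 5 Discussion

Adjustment for markers is usually treated as a prediction problem: the genetic effect is estimated and then removed. Theorem 1 shows that this is not necessary for network recovery. The genetic effect left after Stage 1 may be both large and far from Gaussian. It is harmless because its transform has no zeros off the real axis.

The result concerns sample complexity. The table $F$ and the constant $C$ come from compactness, and the running time is a polynomial of high degree. We therefore report no simulations or data analysis, and we do not propose the procedure for routine use. Condition (C1) excludes rare variants, population structure and linkage between blocks. Gaussian noise is excluded of necessity, so the theorem complements that of Gao and Cui (2015) and does not contain it.

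Two questions remain open. One is the dependence of the sample size on the smallest edge weight, which our proof does not quantify. The other concerns third-order interactions that are neither small nor diffuse. Cubic Gaussian polynomials can have characteristic functions with real zeros, so Lemma 2 would need a different proof, if it holds for them at all.

## Supplementary material: proofs

The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, $p$, $q$ or the particular model.

### S1 Proof of Lemma 1

Let $Z\in\mathcal S_\sigma$. Then $\Lambda_Z(0)=1$ and

$$|\Lambda_Z(s)|\le\Lambda_Z(\operatorname{Re}s)\le\exp\{\sigma(|s|^2+|s|^{k-2})\}.$$

By Jensen's formula, the number $N(t)$ of zeros in $|s|\le t$ is at most $\sigma\{(et)^2+(et)^{k-2}\}$. Hence a fixed disc around the origin contains no zeros, and for $t\ge1$,

$$\sum_{|\omega|>t}|\omega|^{-k}\le k\int_t^\infty N(u)u^{-k-1}\,du\le Ct^{-2}. \tag{S1}$$

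This proves boundedness. Additivity follows from $\Lambda_{Z+Z'}=\Lambda_Z\Lambda_{Z'}$, and homogeneity from $\Lambda_{aZ}(s)=\Lambda_Z(as)$.

The function $\Lambda_Z$ is positive on the real axis and $k$ is even. So $\Psi(Z)=0$ if and only if $\Lambda_Z$ has no zeros. In that case Hadamard's theorem gives $\Lambda_Z=e^P$ for a polynomial $P$. By the theorem of Marcinkiewicz (1939), a characteristic function of this form is Gaussian. Conversely, a Gaussian transform has no zeros.

We next record a compactness property:

> (∗) Every sequence in $\mathcal S_\sigma$ has a subsequence $Z_N$ converging in law to some $Z\in\mathcal S_\sigma$, with $\Lambda_{Z_N}\to\Lambda_Z$ locally uniformly on $\mathbb C$ and $\Psi(Z_N)\to\Psi(Z)$.

The exponential moment bound gives tightness and uniform integrability. Hence the transforms converge pointwise along a subsequence, and locally uniformly by Vitali's theorem. By Hurwitz's theorem, the zeros converge with multiplicity in every disc whose boundary avoids the zeros of $\Lambda_Z$. The remaining zeros are controlled uniformly by (S1). This proves (∗).

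Finally, suppose that a sequence satisfying (C3) had $\Psi(Z_N)\to0$. By (∗), a subsequence converges to a Gaussian law. Uniform integrability gives convergence of the variances and convergence in Wasserstein distance. This contradicts (C3). ∎

### S2 Proof of Lemma 2

After an orthogonal change of variables, any $H\in\mathcal Q_\sigma$ can be written as

$$H=c+\sum_i\{a_ig_i+\lambda_i(g_i^2-1)\},\qquad c^2+\sum_i(a_i^2+2\lambda_i^2)\le\sigma,$$

with independent standard normal $g_i$. On the upper half-plane $\mathbb C_+$, define the analytic function

$$\Theta_H(s)=cs+\sum_i\left\{\frac{a_i^2s^2}{2(1-2\lambda_is)}+\int_0^1\frac{2\lambda_i^2s^2u}{1-2\lambda_ius}\,du\right\}.$$

The integral equals $-\lambda_is-\frac12\log(1-2\lambda_is)$. The Gaussian integral formula therefore gives $Ee^{\mathrm itH}=\exp\Theta_H(\mathrm it)$ for $t>0$.

For real $\lambda$, we have $|1-\lambda s|\ge\operatorname{Im}s/|s|$, since the right side is the distance from 1 to the line $\mathbb Rs$. Thus

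$$|\Theta_H(s)|\le\sqrt\sigma\,|s|+\frac{\sigma|s|^3}{2\operatorname{Im}s}. \tag{S2}$$

This bound does not depend on the number of Gaussian variables.

We claim that for some $J$ and $\delta$, and all $Z,Z'\in\mathcal S_\sigma$ and $H,H'\in\mathcal Q_\sigma$,

$$\|\varphi_Z\varphi_H-\varphi_{Z'}\varphi_{H'}\|\le3\delta\quad\Longrightarrow\quad|\Psi(Z)-\Psi(Z')|\le\theta. \tag{S3}$$

Suppose not. Taking $J=N$ and $3\delta=N^{-3/2}$ gives variables $Z_N,Z_N',H_N,H_N'$ with $|\Psi(Z_N)-\Psi(Z_N')|>\theta$ and

$$\big|\Lambda_{Z_N}(s)e^{\Theta_{H_N}(s)}-\Lambda_{Z_N'}(s)e^{\Theta_{H_N'}(s)}\big|\le1/N\qquad\text{for }s=\mathrm i/N,\,2\mathrm i/N,\dots,\mathrm i .$$

Pass to a subsequence along which $Z_N\to Z$ and $Z_N'\to Z'$ as in (∗). By (S2) and Montel's theorem, we may also assume that $\Theta_{H_N}\to\Theta$ and $\Theta_{H_N'}\to\Theta'$ locally uniformly on $\mathbb C_+$. Then $\Lambda_Ze^{\Theta}=\Lambda_{Z'}e^{\Theta'}$ on the segment $\mathrm i(0,1]$, and hence on all of $\mathbb C_+$.

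It follows that $\Lambda_Z$ and $\Lambda_{Z'}$ have the same zeros in $\mathbb C_+$, with the same multiplicities. Their other zeros are the complex conjugates of these. Thus $\Psi(Z)=\Psi(Z')$, which contradicts (∗) and the choice of the sequences. This proves (S3).

The set of all products $\varphi_Z\varphi_H$ is bounded in $\mathbb C^J$. Choose a finite $\delta$-net within it, and label each net point with $\Psi(Z')$ for one representation $\varphi_{Z'}\varphi_{H'}$ of that point. Let $F(u)$ be the label of a net point nearest to $u$. If $\|u-\varphi_Z\varphi_H\|\le\delta$, that point is within $2\delta$ of $u$, and so within $3\delta$ of $\varphi_Z\varphi_H$. Now apply (S3). ∎

### S3 Proof of Lemma 3

Take the orthonormal vectors $\chi_l$ of Section 3. For each value $v$ of a block, $1+|\chi_l(v)|^2=1/P(\xi_l=v)\le M$. Write

$$h=c+\sum_lb_l^T\chi_l+\sum_{l<l'}\chi_l^TW_{ll'}\chi_{l'},\qquad d_l=b_l+\sum_{l'\ne l}W_{ll'}\chi_{l'},$$

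where $W_{l'l}=W_{ll'}^T$. If $E_l$ integrates out block $l$, then $h-E_lh=\chi_l^Td_l$. The *influence* of block $l$ is

$$I_l=E(h-E_lh)^2=E|d_l|^2 .$$

It is the least mean squared error of approximating $h$ by a function of the other blocks. Orthonormality gives $\sum_lI_l\le2\operatorname{Var}h$.

*A moment bound.* We have $E(u^T\chi_l)^4\le M|u|^4$ for every vector $u$. The same holds for a standard Gaussian vector, since $M\ge3$. Each coordinate of $d_l$ is a constant plus a sum of independent centered variables with kurtosis at most $M$. Its $L^4$ norm is therefore at most $\sqrt2M^{1/4}$ times its $L^2$ norm. Minkowski's inequality gives $E|d_l|^4\le4MI_l^2$. Hence $E(\chi_l^Td_l)^4\le4M^2I_l^2$, and

$$E|\chi_l^Td_l|^3\le(2M)^{3/2}I_l^{3/2}. \tag{S4}$$

This remains true if any of the vectors $\chi_{l'}$, including $\chi_l$, are replaced by independent standard Gaussian vectors.

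*Gaussian replacement.* Replace the $\chi_l$ by Gaussian vectors one at a time, and call the final polynomial $H$. It has degree at most two and the same second moment as $h$. At step $l$, expand $e^{\mathrm ith}$ to second order in $\chi_l^Td_l$. The expectations of the terms of order zero, one and two do not change. By (S4), the two remainders total at most $\frac13|t|^3(2M)^{3/2}I_l^{3/2}$. Therefore

$$\|\varphi_h-\varphi_H\|\le M^{3/2}\sum_lI_l^{3/2}. \tag{S5}$$

*Conditioning.* At most $2\sigma/\tau$ blocks have $I_l>\tau$. A block has at most $M$ possible values, so it is determined by at most $M$ of its markers. Let $U$ consist of such markers for all blocks with $I_l>\tau$, and let $S\supseteq U$.

Given $x_S$, the blocks are still independent and satisfy (C1), and $h$ is still of second order. Let $I_l(x_S)$ be the influences under this conditional law. If $I_l>\tau$, then block $l$ is fixed and $I_l(x_S)=0$. Otherwise, the minimizing property gives $I_l(x_S)\le E[(h-E_lh)^2\mid x_S]$. By Jensen's inequality and (S4),

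$$E\sum_lI_l(x_S)^{3/2}\le(2M)^{3/2}\sum_{l:\,I_l\le\tau}I_l^{3/2}\le2(2M)^{3/2}\sigma\sqrt\tau. \tag{S6}$$

Apply (S5) under the conditional law and take expectations. ∎

### S4 Proof of Lemma 4

Take $J,\delta,F$ from Lemma 2, applied with $10\sigma$ and $\theta$. Choose $\tau,\gamma_0,\delta_1>0$ so that

$$\sqrt{2\gamma_0}+\sqrt{\delta_1}+6M^3\sigma\sqrt\tau\le\delta/20,$$

and put $K=\lceil2M\sigma/\tau\rceil$. Since $0\le\hat{\mathcal E}\le1$, Stage 1 makes at most $1/\gamma_0$ updates. Every set that it examines has size at most $K^*=\lceil K(1+1/\gamma_0)\rceil$.

Define $\mu_S=E[\Phi(V)\mid x_S]$ and $\mathcal E(S)=E\|\mu_S\|^2$. Call an event $\{x_S=v\}$ of positive probability a *cell*. There are at most $(3q+1)^{K^*}$ cells with $|S|\le K^*$. By (C1), each has probability at least $M^{-K^*}$.

Apply Hoeffding's inequality to the indicator of each such cell, and to its products with the real and imaginary coordinates of $\Phi(V)$. If $n\ge C\log(q/\alpha)$, a union bound shows that all these averages are within any prescribed constant of their means, with probability at least $1-\alpha$. We choose this constant so small that, for all $|S|\le K^*$:

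1. $\|\hat\mu_S-\mu_S\|\le\delta/2$ on every cell;
2. $|\hat{\mathcal E}(S)-\mathcal E(S)|\le\gamma_0/2$;
3. the empirical and true laws of $x_S$ are within $1/10$ in total variation.

Work on this event, and let $S$ be the final set of Stage 1. From now on $S$ is held fixed, and expectations refer to a fresh observation.

Let $U$ be the set from Lemma 3, and put $S'=S\cup U$. The stopping rule and property 2 give

$$E\|\mu_{S'}-\mu_S\|^2=\mathcal E(S')-\mathcal E(S)\le2\gamma_0 .$$

Since $Z$ is independent of $x$, we have $\mu_{S'}=\varphi_Z\,E[\Phi(h+r)\mid x_{S'}]$. Removing $r$ changes this by at most $\sqrt{\delta_1}$ in mean norm. Lemma 3 then gives

$$E\|\mu_S-\varphi_Z\varphi_{H(x_{S'})}\|\le\sqrt{2\gamma_0}+\sqrt{\delta_1}+6M^3\sigma\sqrt\tau\le\delta/20. \tag{S7}$$

By Markov's inequality, the norm in (S7) is at most $\delta/2$ with probability at least $9/10$. Likewise, $E[h^2\mid x_{S'}]\le10\sigma$ with probability at least $9/10$.

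Call a cell of $x_S$ *good* if, on that cell, $\mu_S$ is within $\delta/2$ of $\varphi_Z\varphi_H$ for some $H\in\mathcal Q_{10\sigma}$. The good cells have total probability at least $8/10$. By property 3, they contain at least $7/10$ of the individuals. For each of these individuals, property 1 and Lemma 2 give $|F(\hat\mu_S(x_i))-\Psi(Z)|\le\theta$. The median satisfies the same bound. ∎

### S5 Proof of Theorem 1

*Step 1: the projections satisfy Lemma 4.* The Wasserstein distance in (C3) is at most $2(\operatorname{Var}\eta_m)^{1/2}$, so $\operatorname{Var}\eta_m\ge1/(4M^2)$. Since $Ey_j^2\le M$,

$$\sum_mT_{jm}^2\le4M^3\quad\text{for all }j. \tag{S8}$$

Every vector $v$ used in Stage 2 has $\|v\|_1\le M^2+2$. Put $z=T^Tv$. By (S8), $\|z\|_2\le2M^{3/2}\|v\|_1$. From $v^T\epsilon=\sum_mz_m\eta_m+v^T\zeta$ we obtain

$$\log Ee^{sv^T\epsilon}\le M\big(\|z\|_2^2s^2+\|z\|_2^{k-2}s^{k-2}\big)+\tfrac12M\|v\|_1^2s^2 .$$

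Also $E(v^Th)^2\le4M\|v\|_1^2$ and $E(v^Tr)^2\le\delta_0\|v\|_1^2$. So $V=v^Ty$ satisfies the hypotheses of Lemma 4 with some $\sigma=\sigma(M,k)$, provided that $\delta_0\le\delta_1/(M^2+2)^2$.

*Step 2: the population statistic.* By Lemma 1,

$$\psi(v)=\sum_mc_m(T^Tv)_m^k,\qquad c_0\le c_m=\Psi(\eta_m)\le C .$$

Let $D(w,a)$ be defined like $\hat D(w,a)$, with $\psi$ in place of $\hat\psi$, and put $z=T^Tw$. The binomial theorem gives

$$D(w,a)=2\sum_mc_m\sum_{i=2,4,\dots,k-2}\binom ki z_m^iT_{am}^{k-i}.$$

All terms are non-negative, and the $z_m$ and $T_{am}$ are bounded. Hence

$$c_0\max_mz_m^2T_{am}^{k-2}\le D(w,a)\le C\sum_mz_m^2T_{am}^2. \tag{S9}$$

Let $w^{(j)}$ be row $j$ of $I-A$, written as a column, so that $T^Tw^{(j)}=e_j$. Let $R$ be an ancestral set.

*Step 3: every sink passes the test.* Let $j$ be a sink of $R$. Round the entries of $w^{(j)}$ other than the $j$th toward zero onto the grid. This gives $w\in\mathcal W_j$ supported in $R$, with $\|z-e_j\|_2\le C\rho$ by (S8).

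For $a\in R\setminus\{j\}$ we have $T_{aj}=0$. Indeed, a directed path from $j$ to $a$ would lie in $R$ and give $j$ a child there. So (S9) yields $D(w,a)\le C\rho^2$.

*Step 4: only sinks pass, and only with nearly correct weights.* Suppose that $j\in R$, that $w\in\mathcal W_j$ is supported in $R$, and that $D(w,a)\le\kappa$ for all $a\in R\setminus\{j\}$. Taking $m=a$ in (S9) gives $|z_a|\le\sqrt{\kappa/c_0}$ for these $a$. Since $R$ is ancestral, $z$ vanishes outside $R$.

The vector $u=w-z_jw^{(j)}$ has at most $2M+1$ non-zero entries, and

$$\|T^Tu\|_\infty=\|z-z_je_j\|_\infty\le\sqrt{\kappa/c_0}.$$

List the support of $u$ as $a_1,a_2,\dots$ in reverse topological order. Then

$$(T^Tu)_{a_i}=u_{a_i}+\sum_{i'<i}u_{a_{i'}}T_{a_{i'}a_i}.$$

By (S8) and induction, $|u_{a_i}|\le(1+2M^{3/2})^{i-1}\sqrt{\kappa/c_0}$. Thus $\|u\|_\infty\le C\sqrt\kappa$. Since $u_j=1-z_j$, it follows that

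$$|z_j-1|\le C\sqrt\kappa,\qquad\|w-w^{(j)}\|_\infty\le C\sqrt\kappa. \tag{S10}$$

Suppose that $j$ has a child in $R$, and let $a$ be the earliest such child in a topological order. Any other path from $j$ to $a$ would pass through an earlier child in $R$. So $T_{aj}=A_{aj}$, and (S9) gives $c_0z_j^2M^{2-k}\le\kappa$.

Choose $\kappa=\kappa(M,k)$ so small that this contradicts (S10), and so that the bounds in (S10) are below $1/(2M)$. Then $j$ is a sink of $R$. By (C4), thresholding $w$ at $1/(2M)$ gives exactly the parents of $j$.

*Step 5: conclusion.* Choose $\rho$ so that the bound in Step 3 is at most $\kappa/3$. Apply Lemma 4 with $\theta=\kappa/18$, which fixes $\delta_1$ and then $\delta_0$. Stage 2 uses vectors from a fixed set of size at most $(Cp)^{M+2}$. By a union bound, $n\ge C\log(pq/\alpha)$ ensures that $|\hat D-D|\le\kappa/3$ for all pairs $(w,a)$, with probability at least $1-\alpha$.

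On this event, Step 3 shows that an admissible pair exists whenever $R$ is ancestral and non-empty. Step 4 shows that every admissible pair identifies a sink and its parents. Removing a sink leaves an ancestral set, so induction gives $\hat G=G$.

The procedure does not depend on $\alpha$, so we may take $\alpha=pq\,e^{-n/C}$ whenever this is below 1. Each run of Stage 1 examines $O(q^K)$ sets, and there are polynomially many runs. ∎

### S6 Proof of Theorem 2

Linear combinations of diffuse terms are diffuse, by the triangle inequality, and $h_j$ is orthogonal to $h_j^+$. So it suffices to extend Lemma 4 to $V=Z+h+h^++r$, where $E(h^+)^2\le\sigma$ and the terms of $h^+$ are $\delta_1$-diffuse. In S4, apply Lemma 2 with $11\sigma$. Only (S7) needs a new proof.

Fixing one index of a $\delta_1$-diffuse tensor leaves a tensor of Frobenius norm at most $\delta_1$. Hence each block has influence at most $C\delta_1^2$ on $h^+$. Delete from $h^+$ all monomials that involve a block meeting $S'$. This changes $h^+$ by at most $C\sqrt{K^*}\delta_1$ in $L^2$. The remaining terms are still $\delta_1$-diffuse and are independent of $x_{S'}$.

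The bound (S5) holds for multilinear polynomials of degree at most $M$ in blocks satisfying (C1), with $M^{3/2}$ replaced by a constant depending on $M$. This is the invariance principle, in the form given by the proof of Theorem 3.18 of Mossel *et al.* (2010). Apply it given $x_{S'}$, and use (S6) and the influence bound above. We may then replace $h+h^+$ by its Gaussian version $H+H^+$, with mean error at most $C\sigma(\sqrt\tau+\delta_1)$. Here $H$ has degree at most two, and $H^+=\sum_{\ell=3}^MH_\ell$, where $H_\ell$ is the multiple Wiener integral of a diffuse tensor of order $\ell$.

We show that $H^+$ acts as an independent Gaussian variable. We use two standard facts (Nourdin and Peccati, 2012, Chapter 2).

- Integration by parts gives $E[H^+Y]=E\langle\Gamma,\nabla Y\rangle$ for smooth $Y$, where $\Gamma=\sum_\ell\ell^{-1}\nabla H_\ell$.
- For multiple integrals of tensors $W,W'$ of orders $\ell,\ell'$, the inner product of their gradients is a linear combination of multiple integrals of the contractions of $W$ with $W'$ over $i$ indices, $1\le i\le\min(\ell,\ell')$. The coefficients depend only on the orders.

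Let $W$ come from $H^+$, and let $W'$ come from $H$ or $H^+$. Unless $i=\ell=\ell'$, a tensor of the larger order is diffuse and has order greater than $i$. The contraction is a product of two matrices, so its Frobenius norm is at most $\delta_1$ times that of the other tensor. The terms with $i=\ell=\ell'$ are constants, and they sum to $\sigma_+^2=\operatorname{Var}H^+$. Therefore

$$\|\langle\Gamma,\nabla H\rangle\|_{L^2}+\|\langle\Gamma,\nabla H^+\rangle-\sigma_+^2\|_{L^2}\le C\delta_1(\|H\|_{L^2}+\sigma_+)=:\Delta .$$

For $0\le s\le t\le1$, put $u(s)=Ee^{\mathrm itH+\mathrm isH^+}$. Integration by parts gives $|u'(s)+s\sigma_+^2u(s)|\le\Delta$. Hence $|u(t)-e^{-t^2\sigma_+^2/2}u(0)|\le\Delta$.

So $\varphi_{H+H^+}$ is within $\Delta$ of $\varphi_{H+N}$, where $N\sim N(0,\sigma_+^2)$ is independent of $H$. The variable $H+N$ lies in $\mathcal Q_{11\sigma}$ whenever $EH^2\le10\sigma$. Choose $\tau$ and $\gamma_0$ first, which fixes $K^*$, and then choose $\delta_1$. The total mean error is then at most $\delta/20$, which is (S7) with $H+N$ in place of $H$. ∎

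### S7 Proof of Theorem 3

Let $X$ be the $n\times q$ marker matrix. Say that a random function $h$, drawn independently of $X$, *imitates* a law $\nu$ if the following hold:

- for each fixed $x$, $h(x)$ has law $\nu$;
- the law of $(X,h(x_1),\dots,h(x_n))$ is within $1/20$ in total variation of the law of $(X,s_1,\dots,s_n)$, where the $s_i$ are independent with law $\nu$ and independent of $X$.

*Imitation implies the lower bound.* Let $\nu$ be centered with variance at most 2. Give every $\eta_j$ the law $\nu$, put $\zeta=0$, and let $y_j=\eta_j$ for $j\ge3$. Consider two models:

$$\begin{aligned}
\text{no edge:}&\quad(y_1,y_2)=(h(x)+\eta_1,\ h(x)+\eta_2),\\
\text{edge }1\to2\text{ of weight 1:}&\quad(y_1,y_2)=(h(x)+\eta_1,\ \eta_1+\eta_2).
\end{aligned}$$

If $h(x)$ is replaced by an independent variable $s$ of law $\nu$, the two models coincide, as one sees by exchanging $s$ and $\eta_1$. After averaging over $h$, the two laws of the data are therefore within $1/10$ of each other. The two error probabilities of any estimator sum to at least $9/10$.

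By Markov's inequality, $E_xh(x)^2\le40$ with probability at least $19/20$ over $h$. On this event, both models have $Ey_j^2\le50$. If an estimator errs with probability at most $\beta$ on all such models, then $2(\beta+1/20)\ge9/10$. So $\beta\ge2/5$.

It remains to construct $h$. Signs satisfy (C3), because $\cosh s\le e^{s^2/2}$ and their Wasserstein distance from $N(0,1)$ is at least $1-\sqrt{2/\pi}$.

*(a), first bound.* Let $\nu$ be the law of a sign, and let $h(x)$ be a uniformly chosen marker. (For a fixed $x$, the first requirement of imitation is used only through $E\,h(x)^2\le2$, and here $h(x)^2=1$; so we need only check the second.) The likelihood ratio with respect to the independent law is

$$\frac{2^n}{q}\sum_{l=1}^q1\{X_{\cdot l}=(s_1,\dots,s_n)^T\}.$$

Its variance under that law is $(2^n-1)/q$. The total variation distance is thus at most $\frac12\sqrt{2^n/q}\le1/20$.

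For (b) and (c) we use the following bound, valid for every covariance matrix $\Sigma$:

$$\mathrm{TV}\big(N(0,\Sigma),N(0,I)\big)\le2\|\Sigma-I\|_F. \tag{S11}$$

It is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise the Kullback–Leibler divergence is at most $\frac12\|\Sigma-I\|_F^2$, and Pinsker's inequality applies.

*(b).* Let $h(x)=\binom q2^{-1/2}\sum_{l<l'}W_{ll'}x_lx_{l'}$, with independent standard normal $W_{ll'}$. Given $X$, the vector $(h(x_i))_i$ has law $N(0,\Sigma)$, where $\Sigma_{ii}=1$ and $E\Sigma_{ii'}^2=\binom q2^{-1}$ for $i\ne i'$. By (S11), the distance is at most $4n/q\le1/20$.

*(c).* If $g_1,\dots,g_4$ are independent standard normal variables, then $g_1g_2+g_3g_4$ has characteristic function $1/(1+t^2)$ and is standard Laplace. Let

$$h(x)=(u_1^Tx)(u_2^Tx)+(u_3^Tx)(u_4^Tx),$$

with independent $u_1,\dots,u_4\sim N(0,I/q)$. This function is of second order. Given $X$, the four vectors $Xu_i$ are independent with law $N(0,\Sigma)$, where $\Sigma=XX^T/q$ and $E\|\Sigma-I\|_F^2\le n^2/q$. Applying (S11) four times bounds the distance by $8n/\sqrt q\le1/20$.

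*(d).* Let $h$ be a uniformly random function from $\{-1,1\}^q$ to $\{-1,1\}$. Its values are independent signs unless two rows of $X$ coincide. That event has probability at most $n^2/2^{q+1}\le1/20$.

*(a), second bound.* Let $f=0$, let the $\eta_j$ be signs, and let $\zeta\sim N(0,I)$. Consider the $p-1$ graphs with a single edge $1\to j$ of weight 1. Conditioning on $\eta$ and using convexity shows that each has Kullback–Leibler divergence at most $n/2$ from the model with no edges. By Fano's inequality, the error probability is at least

$$1-\frac{n/2+\log2}{\log(p-1)},$$

which is at least $1/2$ when $n\le\log(p-1)-2$. ∎
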